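# Nonparametric Identification and Estimation of Finite Mixtures from the Sum of Repeated Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a mixture of $M$ subpopulations can be identified nonparametrically when each unit provides $k$ conditionally iid measurements but only their sum is recorded. For binary measurements, this is the binomial mixture problem. We answer the question for measurements that have densities of a given Sobolev smoothness on $[0,1]$. Within this class, the sum identifies a generic mixture, in the sense of Baire category, if and only if $k\ge M+1$. If no two component densities have proportional pairs of endpoint values, then $k\ge 2M-1$ always suffices. This bound is sharp, and observing the measurements separately would not lower it. Under the same conditions, a minimum distance estimator over a compact parameter set recovers the mixing proportions from the sums at the parametric rate. We also give conditions for identification among all mixtures with at most $M$ components. The bound $k\ge 2M-1$ suffices when the components have atoms at both endpoints, in distinct ratios, and are absolutely continuous in between. The bound $k>4M(M-1)$ suffices whenever the sum has an everywhere finite moment generating function. No value of $k$ suffices for all mixtures with exponential tails.

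Key words and phrases: aggregated data; binomial mixture; convolution power; finite mixture; number of components; total score

## 1 Introduction: finite mixture models observed through a sum

Suppose that a unit belongs to one of $M\ge2$ subpopulations, and that its measurements $X_1,\dots,X_k$ are iid with distribution $F_m$ in the $m$th subpopulation. The sum $Z=X_1+\dots+X_k$ then has the distribution

$$G=\sum_{m=1}^M\pi_mF_m^{*k},\qquad \pi_m>0,\quad \sum_{m=1}^M\pi_m=1, \tag{1}$$

where the $F_m$'s are distinct, $k$ is known, and $F_m^{*k}$ is the $k$-fold convolution of $F_m$.

Our question is whether $G$ alone determines the $\pi_m$'s and the $F_m$'s when no parametric form is assumed. The question arises whenever repeated measurements are stored as a total score or a group average.

It is suggested by Kasahara and Shimotsu (2007). They show that, under rank conditions, three continuous measurements identify any number of components when observed separately. They also propose adding up blocks of variables before estimating the number of components, and their simulations show that this can either help or hurt. Finally, they analyze binomial mixtures, in which nothing but a sum is observed. Binomial mixtures are identifiable if and only if $k\ge2M-1$ (Teicher, 1963; Blischke, 1964). That result, however, concerns a case in which the sum is a sufficient statistic. With continuous measurements the sum is far from sufficient, and (1) asks us to recover $M$ unknown functions from one.

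We show that recovery is nevertheless possible, and we find how many measurements it takes. Consider component densities of a given Sobolev smoothness on $[0,1]$, no two of which have proportional values at the two endpoints. There are three regimes.

| Number of measurements | Identification from the sum within the Sobolev class |
|---|---|
| $k\le M$ | fails on an open dense set of mixtures (Proposition 1) |
| $M<k<2M-1$ | holds generically, but not always (Propositions 2 and 3) |
| $k\ge 2M-1$ | always holds (Proposition 2) |

In the last regime, the mixing proportions and the component moments can be estimated at the rate $N^{-1/2}$ from $N$ sums, provided the parameter set is compact. We also obtain results that place no restriction on the competing component distributions. One extends the binomial theorem, with the same bound on $k$, to censored measurements. Another shows that, for unbounded measurements and large $k$, the answer depends on the tails.

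The existing theory of repeated measurements uses more than their sum. Hall and Zhou (2003) and Allman et al. (2009) work with the joint distribution of $(X_1,\dots,X_k)$. For conditionally iid measurements, Vandermeulen and Scott (2019) prove that this joint distribution identifies every mixture when $k\ge2M-1$, and that the bound is sharp. Vandermeulen and Saitenmacher (2022) refine it under linear independence conditions. For the mixtures covered by our Propositions 2 and 4, the same bound is attained with a single scalar statistic. Hettmansperger and Thomas (2000) also reduce the data to a scalar, the count $\sum_j1\{X_j\le c\}$, but the distribution of this count depends on $F_m$ only through $F_m(c)$.

Results for univariate nonparametric mixtures rely on other restrictions. Examples are symmetry and a common shape (Bordes et al., 2006; Hunter et al., 2007), well separated components (Aragam et al., 2020), and covariates (Kitamura and Laage, 2018). In our results the components have unrelated shapes and may be arbitrarily close. Linton and Whang (2002) and Meister (2007) estimate densities from aggregated data, but do not recover latent subpopulations.

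When the $X_j$'s take values in $\{0,\dots,d\}$, equation (1) expresses a polynomial of degree $kd$ as a sum of $k$th powers. Reznick (2013) and Lundqvist et al. (2019) show that a generic complex polynomial of that degree needs $\lceil (kd+1)/(d+1)\rceil$ such powers, and Casarotti and Postinghel (2024) study generic uniqueness for powers of forms of fixed degree. Those results are finite dimensional. To our knowledge, the nonparametric problem (1) has not been studied before.

We maintain throughout that the measurements are identically distributed within a subpopulation. Some restriction of this kind is unavoidable, since otherwise all the variation in $Z$ could be attributed to $X_1$.

Section 2 treats $k\le M$, and Section 3 treats $k>M$. Section 4 removes the smoothness restriction. Section 5 considers the number of components and estimation. The Appendix contains the proofs.

## 2 Non-identifiability from the sum under $k\le M$

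We call the mixture (1) *identified in a class* of distributions if every mixture of at most $M$ components from that class that produces the same $G$ coincides with it up to labeling.

Fix an integer $s\ge1$. Let $H^s$ be the Sobolev space of functions on $[0,1]$ with $s$ square integrable derivatives, and let $\mathcal D$ be the set of all probability densities in $H^s$. Functions on $[0,1]$ are set to zero elsewhere.

For statements about generic mixtures, let $\Theta$ be the set of $\theta=(\pi_1,\dots,\pi_M,f_1,\dots,f_M)$ in which $\pi$ is a positive probability vector and each $f_m\in\mathcal D$ is positive on $[0,1]$. We give $\Theta$ the topology of $\mathbb R^M\times(H^s)^M$. A subset of $\Theta$ is *residual* if it contains a countable intersection of open dense sets. Residual sets are dense by Baire's theorem.

A count of parameters suggests what to expect. If $X_j$ takes $J$ equally spaced values, the distribution of $Z$ has $k(J-1)$ free probabilities, while the model has $MJ-1$ unknowns. Both numbers are linear in $J$, so additional values cannot compensate for having $k\le M$. The first proposition confirms this for continuous measurements.

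**Proposition 1** *Suppose $k\le M$. There is an open dense subset of $\Theta$ whose elements $(\pi,f)$ have the following property. For every probability vector $\tilde\pi$ sufficiently close to $\pi$, there is $\tilde f$ such that $(\tilde\pi,\tilde f)\in\Theta$ produces the same $G$ as $(\pi,f)$. Moreover, $\tilde f$ can be chosen so that $\tilde f\to f$ as $\tilde\pi\to\pi$.*

Thus, for a generic mixture with $k\le M$, the sum does not rule out any small change in the mixing proportions.

## 3 Sufficient conditions for nonparametric identification when $k>M$

The density $g$ of $Z$ is supported on $[0,k]$. Cutting it at the integers gives $k$ functions on the unit interval, from which we hope to recover $M$. The following assumption ensures that the components enter these $k$ pieces in different ways.

**Assumption 1 (endpoint separation)** *The densities $f_1,\dots,f_M$ belong to $\mathcal D$, and the vectors $(f_m(0),f_m(1))$, $m=1,\dots,M$, are pairwise linearly independent.*

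For positive densities, this says that the ratios $f_m(1)/f_m(0)$ are distinct. It holds on an open dense subset of $\Theta$. In particular, it holds whenever positive densities in $\mathcal D$ are strictly ordered by monotone likelihood ratio. We impose it on the true mixture only.

To see how it is used, put $u_m=\pi_m^{1/k}f_m$, so that $g=\sum_mu_m^{*k}$. Let $D$ denote differentiation in the sense of distributions on $\mathbb R$, and let $\delta_x$ be the unit mass at $x$. Then

$$D^kg=\sum_{m=1}^M(Du_m)^{*k},\qquad Du_m=u_m(0)\delta_0-u_m(1)\delta_1+u_m'. \tag{2}$$

Up to signs and normalization, the point masses of $D^kg$ form a binomial mixture. When $k\ge2M-1$, they determine the $2M$ numbers $u_m(0)$ and $u_m(1)$. The main step is to show that two mixtures with the same $g$ that agree at the endpoints must also agree in the interior.

**Proposition 2** *(a) Suppose Assumption 1 holds and $k\ge2M-1$. Then the mixture is identified in $\mathcal D$.*

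*(b) If $k\le 2M-2$, there are two different mixtures in $\Theta$, both satisfying Assumption 1, that produce the same distribution of $(X_1,\dots,X_k)$, and hence the same $G$.*

When $k<2M-1$, the point masses in (2) no longer determine the endpoint values. The interior of the support can supply the missing information.

**Assumption 2** *No nontrivial linear combination of $f_1,\dots,f_M$ is $s$ times continuously differentiable on $[0,1]$.*

This is a strengthened form of linear independence. For $s=1$, it holds if each density has a kink at a point near which the others are smooth.

**Proposition 3** *Suppose Assumptions 1 and 2 hold and $k\ge M+1$. Then the mixture is identified in $\mathcal D$. If its parameter belongs to $\Theta$, then the map $\theta\mapsto G$ is also one-to-one on a neighborhood of that parameter.*

Assumption 2 holds on a residual set, so Propositions 1 and 3 give the exact generic threshold.

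**Corollary 1** *For every $s\ge1$, the set of $\theta\in\Theta$ that are identified in $\mathcal D$ is residual if $k\ge M+1$, and nowhere dense if $k\le M$.*

**Remark 1**

1. *Linearly independent components are identified from the joint distribution of three measurements (Allman et al., 2009). For a generic mixture, summation therefore raises the required number of measurements from $3$ to $M+1$. In the worst case over Assumption 1, it does not raise that number at all.*

2. *The component distributions need not be linearly independent in Proposition 2(a).*

3. *Assumption 2 excludes densities that are $s$ times continuously differentiable. For such densities and $M<k<2M-1$, we do not prove global identification. The last part of Proposition 3 does give local identification on an open dense subset of $\Theta$.*

## 4 Identification without smoothness restrictions

In this section, the competing mixture may have arbitrary component distributions on $\mathbb R$.

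### 4.1 Censored measurements

Measurements with a floor and a ceiling typically have atoms at both limits. These atoms can play the role of the endpoint values in (2).

**Proposition 4** *Suppose $F_m$ is the sum of $a_m\delta_0+b_m\delta_1$ and an absolutely continuous measure on $[0,1]$, where $a_m,b_m>0$ and the ratios $b_m/a_m$ are distinct. If $k\ge2M-1$, the mixture is identified in the class of all distributions on $\mathbb R$.*

Binomial mixtures are the special case in which the absolutely continuous parts vanish, so the bound is sharp. Adding an unknown integrable function to every component requires no additional measurement.

### 4.2 General case

Taking moment generating functions in (1) turns a failure of identification into a linear relation among $k$th powers. We use the following consequence of Cartan's second main theorem (Hayman, 1985; Gundersen and Hayman, 2004). If $k\ge2$ and $\psi_1,\dots,\psi_p$ are nonconstant meromorphic functions on $\mathbb C$, then

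$$\psi_1^k+\dots+\psi_p^k=1\quad\text{implies}\quad k\le p^2-1. \tag{3}$$

The next proposition is a direct application of (3).

**Proposition 5** *Suppose $E[e^{tZ}]<\infty$ for every real $t$, and $k>4M(M-1)$. Then the mixture is identified in the class of all distributions on $\mathbb R$.*

The tail condition involves only the observed variable, and no separation of the components is needed. However, the bound on $k$ cannot be replaced by $2M-1$, and the tail condition cannot be weakened to finiteness near $t=0$.

**Proposition 6** *(a) Let $M\ge3$ and $k=4M-6$. There are two different $M$-component mixtures that produce the same $G$. Their components may be taken to have finite support, or to have infinitely differentiable densities on $[0,1]$.*

*(b) For every $k$, there is a two-component mixture that produces the same $G$ as a one-component model, and for which $E[e^{tZ}]<\infty$ in a neighborhood of $t=0$.*

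**Remark 2**

1. *In part (a), $k\ge2M-1$, so the two mixtures have different joint distributions by Vandermeulen and Scott (2019). The loss of identification is caused by summation. Part (a) also shows that Assumption 1 cannot be dropped from Proposition 2(a).*

2. *We do not determine the best bound in Proposition 5. There is a gap between $4M-6$ and $4M(M-1)$.*

3. *If the score can be chosen, heavy tails are no obstacle. Let $\tau$ be bounded and strictly increasing. By Proposition 5, the distribution of $\sum_j\tau(X_j)$ identifies every conditionally iid mixture when $k>4M(M-1)$.*

## 5 The number of components and estimation

### 5.1 Identifying the number of components

Suppose the component densities belong to $\mathcal D$. Let $\Delta_j$ be the right limit minus the left limit of $g^{(k-1)}$ at the integer $j$. Define

$$\mu_j=(-1)^j\Delta_j\Big/\binom kj,\qquad P=(\mu_{i+j})_{0\le i\le\lfloor k/2\rfloor,\ 0\le j\le\lceil k/2\rceil}.$$

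By (2), the rank argument that Kasahara and Shimotsu (2007, Corollary 2) give for binomial mixtures applies to $P$.

**Corollary 2** *If the component densities belong to $\mathcal D$, then $M\ge\operatorname{rank}(P)$. If Assumption 1 holds and $k\ge2M-2$, then $M=\operatorname{rank}(P)$.*

### 5.2 Estimating the mixing proportions

Let $G_\theta$ be the distribution function of $Z$ under $\theta$, and let $\hat G_N$ be the empirical distribution function of $N$ iid draws of $Z$. Let $\Theta_0\subset\Theta$ be compact. For example, one may bound the $\pi_m$'s and $f_m$'s away from zero and bound the $H^{s+1}$ norms of the $f_m$'s. Let $\hat\theta$ be a measurable minimizer of $\|G_\theta-\hat G_N\|_\infty$ over $\Theta_0$.

**Proposition 7** *Suppose $k\ge2M-1$, and the true parameter $\theta$ belongs to $\Theta_0$ and satisfies Assumption 1. Then, after relabeling, $\hat\theta\to_p\theta$, and for every $m$ and every integer $n\ge1$,*

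$$\hat\pi_m-\pi_m=O_p(N^{-1/2}),\qquad \int_0^1x^n\{\hat f_m(x)-f_m(x)\}\,dx=O_p(N^{-1/2}).$$

Although the identification argument differentiates $g$ repeatedly, the estimator does not, and these rates do not deteriorate with $k$. The constants depend on $k$ and on the true parameter.

## 6 Appendix

### 6.1 Notation and auxiliary lemmas

Unless stated otherwise, products and powers of compactly supported functions and distributions denote *convolutions*. These objects have entire Fourier transforms, so a product of nonzero factors is nonzero. For the same reason, $p(D)a\ne0$ whenever $a\ne0$ and $p$ is a nonzero polynomial. We also have $D(ab)=(Da)b$.

Write $z=\delta_1$ and $1=\delta_0$, so that a polynomial in $z$ is a signed measure on the nonnegative integers. Let $H^0=L^2=L^2[0,1]$, $L^1=L^1[0,1]$ and $C^r=C^r[0,1]$. Let $H^r[z]$ be the space of finite sums $\sum_je_jz^j$ with $e_j\in H^r$. Such a sum is the function equal to $e_j(x-j)$ on $(j,j+1)$. Define $C^r[z]$ and $L^1[z]$ in the same way. Norms are taken coefficient by coefficient, and the degree in $z$ is bounded in every statement about norms.

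If $e\in H^r[z]$ and $r\ge1$, then $De=\ell_e+e'$. Here the polynomial $\ell_e$ records the jumps of $e$, and $e'\in H^{r-1}[z]$ is its piecewise derivative. In particular, $\ell_u=u(0)-u(1)z$ for $u\in H^s$.

The first lemma is classical.

**Lemma 1** *Let $\ell_1,\dots,\ell_n$ be nonzero, pairwise linearly independent, real or complex polynomials of degree at most one. Let $r_i\in\{1,2\}$ satisfy $\sum_ir_i\le d+1$. If $\sum_ip_i\ell_i^{d+1-r_i}=0$ for polynomials $p_i$ with $\deg p_i<r_i$, then every $p_i$ is zero.*

*Proof.* Homogenize to degree $d$. After a linear change of variables and rescaling, $\ell_i=x+t_iy$ with distinct $t_i$'s. The form $(x+ty)^d$ has coefficients $\binom djt^j$, and its derivative in $t$ is $d\,y(x+ty)^{d-1}$. The claim is therefore the linear independence of at most $d+1$ columns of a confluent Vandermonde matrix with $d+1$ rows. □

**Lemma 2** *(a) If $e\in L^1[z]$, then $h\mapsto he$ is compact from $L^2[0,2]$ to $L^2(\mathbb R)$.*

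*(b) Multiplication is a continuous bilinear map from $H^r[z]\times H^r[z]$ to $C^r[z]$.*

*(c) For $0\le q\le r+1$, multiplication is a continuous bilinear map from $H^q\times H^r[z]$ to $H^q[z]$, and it is compact in the first argument.*

*Proof.* (a) The operator is Hilbert–Schmidt if $e$ is square integrable. The general case follows by approximation, since $\|he\|_2\le\|h\|_2\|e\|_1$.

(b) The convolution of two square integrable functions is continuous on $\mathbb R$ and is bounded by the product of their norms. This gives the case $r=0$. For $r\ge1$, use $D(ab)=\ell_ab+a'b$, the embedding $H^r\subset C^{r-1}$, and induction on $r$.

(c) The case $q=0$ follows from (a). For $q\ge1$, write $D(he)=\ell_he+h'e$. As a function of $h$, the first term has finite rank and takes values in $H^r[z]\subset H^{q-1}[z]$. The second is compact into $H^{q-1}[z]$ by induction on $q$. The same induction gives the bilinear bound. □

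Let $W$ be the quotient vector space $H^{s-1}/C^{s-1}$, and let $W[z]$ be the space of polynomials with coefficients in $W$. By Lemma 2(b), the sums $a=p+e$, with $p$ a polynomial in $z$ and $e\in H^{s-1}[z]$, form an algebra. Write $\operatorname{at}(a)=p$ for the atomic part of $a$, and $[a]\in W[z]$ for the class of $e$. Lemma 2(b) also gives

$$\operatorname{at}(ab)=\operatorname{at}(a)\operatorname{at}(b),\qquad [ab]=\operatorname{at}(a)[b]+\operatorname{at}(b)[a]. \tag{4}$$

We use three standard facts about operators between Hilbert spaces.

* A compact perturbation of an operator that is bounded below has closed range and a finite dimensional kernel. It is itself bounded below if it is one-to-one.
* A compact perturbation of an isomorphism is Fredholm of index zero.
* A holomorphic family of Fredholm operators on a connected open subset of $\mathbb C$ that is invertible at one point is invertible outside a set with no accumulation point in that domain (Dyatlov and Zworski, 2019, Appendix C).

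The next lemma lets us pass from the endpoints to the interior. Its proof, like that of Proposition 3, eliminates a finite dimensional kernel by repeated differentiation. This device is familiar from compactness–uniqueness arguments in control theory (Bardos et al., 1992).

**Lemma 3** *Let $k\ge2M-1$, and let $\ell_1,\dots,\ell_M$ be pairwise linearly independent polynomials of degree at most one. Let $Q_m=k\ell_m^{k-1}+e_m$ with $e_m\in L^1[z]$. Then there is a constant $C$ such that*

$$\sum_m\|h_m\|_2\le C\Big\|\sum_mh_mQ_m\Big\|_2\qquad\text{for all }h_1,\dots,h_M\in L^2[0,3/2].$$

*Proof.* Define $Th=\sum_mh_mQ_m$ and $T_0h=k\sum_mh_m\ell_m^{k-1}$ on the larger space $L^2[0,2]^M$. Write $h_m=h_{m0}+h_{m1}z$ with $h_{m0},h_{m1}\in L^2$. The $k+1$ coefficients of $T_0h$ are obtained by applying a constant $(k+1)\times2M$ matrix to the functions $h_{mi}$. Its columns are the coefficient vectors of $k\ell_m^{k-1}$ and $kz\ell_m^{k-1}$. They are linearly independent by Lemma 1 with $d=k$ and every $r_i=2$. Hence $T_0$ is bounded below. Since $T-T_0$ is compact by Lemma 2(a), $\ker T$ is finite dimensional.

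Suppose $h\in\ker T$ is supported in $[0,3/2]$. Take a nonzero smooth function $w$ supported in $[0,1/2]$. For every $n\ge0$, the vector $(D^nw)h$ is supported in $[0,2]$ and belongs to $\ker T$. These vectors must be linearly dependent, so $(p(D)w)h=0$ for some nonzero polynomial $p$. It follows that $h=0$. Thus the restriction of $T$ to $L^2[0,3/2]^M$ is one-to-one, and hence bounded below. □

Finally, we record the identities used to compare two mixtures with densities in $\mathcal D$. Put $u_m=\pi_m^{1/k}f_m$ and $v_m=\tilde\pi_m^{1/k}\tilde f_m$. If the second mixture has fewer than $M$ components, set the remaining $v_m$'s to zero. Write $\ell_m=\ell_{u_m}$ and $\tilde\ell_m=\ell_{v_m}$. Factoring $u_m^k-v_m^k$ gives

$$D^{k-1}(g-\tilde g)=\sum_{m}(u_m-v_m)Q_m,\qquad Q_m=\sum_{i=0}^{k-1}(Du_m)^i(Dv_m)^{k-1-i}. \tag{5}$$

The measure $Q_m$ depends continuously, in total variation norm, on $(u_m,v_m)\in H^s\times H^s$. Hence the operator $h\mapsto\sum_mh_mQ_m$ on square integrable functions depends continuously on $(u,v)$ in operator norm. If $g=\tilde g$, then (2) and (4) give

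$$\sum_m\ell_m^k=\sum_m\tilde\ell_m^k, \tag{6}$$

$$\sum_m\ell_m^{k-1}[u_m']=\sum_m\tilde\ell_m^{k-1}[v_m']. \tag{7}$$

### 6.2 Proof of Proposition 1

Let $B$ be the space of functions in $H^s$ with integral zero. Let $Y$ be the space of functions $y\in H^s[z]$ that are supported in $[0,k]$ and satisfy $\int x^ny(x)\,dx=0$ for $n=0,\dots,k-1$. Define

$$\Psi(\theta)=D^{k-1}g=\sum_{m=1}^M\pi_mf_m(Df_m)^{k-1}.$$

By Lemma 2, $\Psi$ is a continuous polynomial map into $H^s[z]$. It determines $g$, because $g$ has compact support. The difference of any two values of $\Psi$ lies in $Y$, since it is the $(k-1)$th derivative of a function supported in $[0,k]$ with integral zero.

Up to the nonzero factors $k\pi_m$, the partial derivative of $\Psi$ with respect to the first $k$ densities is

$$A(f):B^k\to Y,\qquad A(f)h=\sum_{m=1}^kh_m(Df_m)^{k-1}=D^{k-1}\sum_{m=1}^kh_mf_m^{k-1}.$$

If $A(f)$ is invertible, the implicit function theorem gives the stated property. Invertibility is an open condition, so it remains to show that it holds on a dense set. Note that $A(f)$ is defined for arbitrary complex-valued $f_m\in H^s$ once the spaces are complexified.

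First, $A(f)$ is Fredholm of index zero whenever $\ell_{f_1},\dots,\ell_{f_k}$ are pairwise linearly independent. To see this, regard its formula as a map from $(H^s)^k$ to the functions in $H^s[z]$ supported in $[0,k]$. The part $h\mapsto\sum_mh_m\ell_{f_m}^{k-1}$ is an isomorphism by Lemma 1 with $d=k-1$, and the remainder is compact by Lemma 2(c). Passing to $B^k$ and $Y$, which both have codimension $k$, leaves the index unchanged.

Second, we find one invertible example. Let $U(x)=1$ and $V(x)=2x$ on $[0,1]$, and let $f_m^\circ=(1-p_m)U+p_mV$ with distinct $p_m\in(0,1)$. If $A(f^\circ)h=0$, then $\sum_{m\le k}h_m(f_m^\circ)^{k-1}=0$. Expanding the powers gives

$$\sum_{i=0}^{k-1}y_iU^iV^{k-1-i}=0,\qquad y_i=\binom{k-1}i\sum_{m=1}^k(1-p_m)^ip_m^{k-1-i}h_m\in B.$$

At every nonzero multiple of $2\pi$, the Fourier transform of $U$ vanishes and that of $V$ does not. Since $y_0$ also has integral zero, all its Fourier coefficients on $[0,1]$ vanish, and $y_0=0$. Cancelling one factor $U$ and repeating the argument gives $y_i=0$ for every $i$. The Vandermonde determinant then gives $h=0$. Having index zero, $A(f^\circ)$ is invertible.

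Now take $(\pi,f)\in\Theta$ satisfying Assumption 1. Such points are dense, because adding a small multiple of $x-1/2$ to $f_m$ changes $f_m(1)/f_m(0)$. Put $f_t=(1-t)f+tf^\circ$ for $t\in\mathbb C$. The endpoint vectors of $f_t$ are pairwise linearly independent outside a finite set of values of $t$, which contains neither $0$ nor $1$. On the complement of this set, $A(f_t)$ is a holomorphic Fredholm family that is invertible at $t=1$. It is therefore invertible for all sufficiently small $t>0$. For these $t$ we have $(\pi,f_t)\in\Theta$, which proves density. □

### 6.3 Proof of Proposition 2

(a) Suppose $g=\tilde g$. After zero terms are dropped and proportional terms are collected, (6) is a linear relation among the $k$th powers of at most $2M\le k+1$ pairwise linearly independent polynomials. By Lemma 1, all its coefficients vanish. Each $\ell_m$ is therefore proportional to some nonzero $\tilde\ell_n$, and different $m$'s require different $n$'s.

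After relabeling, $\tilde\ell_m=c_m\ell_m$ with $c_m^k=1$. Endpoint values are nonnegative, so $c_m>0$ and hence $c_m=1$. In (5), we now have $\operatorname{at}(Q_m)=k\ell_m^{k-1}$. Lemma 3 gives $u_m=v_m$ for every $m$. The result follows because $\pi_m=(\int u_m)^k$ and $f_m=u_m/\int u_m$.

(b) With $U$ and $V$ as above, consider the $2M$ densities $(1-p_i)U+p_iV$, where $p_i=(i+1)/(2M+1)$ for $i=0,\dots,2M-1$. They are positive and have distinct endpoint ratios. Give the $i$th density the weight $2^{2-2M}\binom{2M-1}i$. Form one mixture from the even $i$'s and another from the odd $i$'s.

The joint density of $k$ iid draws from $(1-p)U+pV$ is a polynomial in $p$ of degree at most $k\le2M-2$. Its $(2M-1)$th finite difference in $p$ is therefore zero. This says that the two mixtures have the same joint density. □

### 6.4 Proof of Proposition 3 and Corollary 1

Suppose $g=\tilde g$. By Assumption 2, the classes $[u_1'],\dots,[u_M']$ are linearly independent in $W$. Choose linear functionals $\chi_n$ on $W$ with $\chi_n([u_m'])=1\{m=n\}$, and let them act on $W[z]$ coefficient by coefficient. Let $L$ be the span of $\ell_1^{k-1},\dots,\ell_M^{k-1}$. By Lemma 1, $\dim L=M$.

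*Step 1: the endpoint values agree.* Applying $\chi_n$ to (7) shows that each $\ell_n^{k-1}$ lies in the span of $\tilde\ell_1^{k-1},\dots,\tilde\ell_M^{k-1}$. These $M$ polynomials must therefore form a basis of $L$. Since $M+1\le k$, Lemma 1 with $d=k-1$ shows that each $\tilde\ell_m$ is proportional to one of the $\ell_n$'s, and the basis property makes this correspondence one-to-one.

After relabeling, $\tilde\ell_m=c_m\ell_m$ with $c_m>0$. Equation (6) and Lemma 1 give $c_m=1$. Equation (7) then gives $[v_m']=[u_m']$. By (4), the $Q_m$'s in (5) satisfy

$$\operatorname{at}(Q_m)=k\ell_m^{k-1},\qquad [Q_m]=k(k-1)\ell_m^{k-2}[u_m']. \tag{8}$$

Define $Th=\sum_mh_mQ_m$ on $(L^2)^M$. By (5), $u-v\in\ker T$, so it suffices to show that $\ker T=\{0\}$.

*Step 2: the kernel is finite dimensional and lies in $(H^s)^M$.* Identify a function on $[0,k]$ with its $k$ coefficients. Then $T=T_0+K$, where $T_0h=k\sum_mh_m\ell_m^{k-1}$ is given by a constant $k\times M$ matrix of full column rank. Let $S$ be a left inverse of this matrix. By Lemma 2(c), $ST=I+SK$ is a compact perturbation of the identity on both $(L^2)^M$ and $(H^s)^M$.

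Let $n_0$ and $n_s$ be the dimensions of its kernel on these two spaces. Since the index is zero, they are also the dimensions of the cokernels. A continuous functional on $(L^2)^M$ that annihilates the range restricts to one with the same property on $(H^s)^M$. Restriction is one-to-one because $H^s$ is dense in $L^2$. Hence $n_0\le n_s$, and the two kernels coincide. The claim follows because $\ker T\subset\ker ST$.

*Step 3: the kernel is invariant under $D$.* Let $h\in\ker T$ and write $\lambda_m=\ell_{h_m}$. Differentiating $Th=0$ gives $\sum_m(Dh_m)Q_m=0$. By (4) and (8),

$$\sum_m\lambda_m\ell_m^{k-1}=0,\qquad \sum_m\ell_m^{k-1}[h_m']+(k-1)\sum_m\lambda_m\ell_m^{k-2}[u_m']=0. \tag{9}$$

Applying $\chi_n$ to the second equation gives $\lambda_n\ell_n^{k-2}\in L$. Use Lemma 1 with $d=k-1$, $r_n=2$, and $r_m=1$ for $m\ne n$, which is allowed because $M+1\le k$. It follows that $\lambda_n=\gamma_n\ell_n$ for a scalar $\gamma_n$.

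The first equation in (9) now reads $\sum_m\gamma_m\ell_m^k=0$, so every $\gamma_m$ is zero. Thus each $h_m$ vanishes at both endpoints. Consequently $Dh=h'$ belongs to $(L^2)^M$, and hence to $\ker T$.

Since $D$ acts on the finite dimensional space $\ker T$, some nonzero polynomial $p$ satisfies $p(D)h=0$ for all $h\in\ker T$. Hence $\ker T=\{0\}$, which proves identification.

For the last assertion of Proposition 3, apply Steps 2 and 3 with $v=u$. The resulting operator $T$ is one-to-one, and hence bounded below on $(L^2)^M$. By continuity, the operator built from any two parameters sufficiently close to $\theta$ is also bounded below. By (5), two such parameters coincide if they produce the same $g$.

For Corollary 1, the case $k\le M$ follows from Proposition 1. For $k\ge M+1$, it suffices to show that Assumption 2 holds on a residual set. Let $E_n$ be the set of $\theta\in\Theta$ such that $\|\sum_mc_mf_m^{(s)}\|_\infty\le n$ for some unit vector $c$. Assumption 2 holds outside $\bigcup_nE_n$. Each $E_n$ is closed, because the unit sphere is compact and $L^2$ limits preserve an essential bound.

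Choose $\eta_1,\dots,\eta_M\in H^s$ with integral zero and $\eta_m^{(s)}(x)=|x-x_m|^{-1/4}$, for distinct points $x_m\in(0,1)$. These derivatives are linearly independent modulo bounded functions. For any $f$, the same is true of the functions $f_m^{(s)}+t\eta_m^{(s)}$ for all but finitely many $t$. Indeed, applying linear functionals dual to the classes of the $\eta_m^{(s)}$'s yields a determinant that is a monic polynomial in $t$. Hence $E_n$ has empty interior. □

### 6.5 Proof of Proposition 4

Let $\{\tilde\pi_n,\tilde F_n\}$ be a mixture of at most $M$ components that produces $G$. If $x$ is in the support of $\tilde F_n$, then $kx$ is in the support of $G$. Hence $\tilde F_n$ is supported in $[0,1]$.

All atoms of $G$ are integers. If $x<y$ are atoms of $\tilde F_n$, then $kx$ and $(k-1)x+y$ are atoms of $G$, which forces $x=0$ and $y=1$. The atomic part of $\tilde F_n^{k}$ is therefore either $(\tilde a_n+\tilde b_nz)^k$ with $\tilde a_n,\tilde b_n>0$, or a nonnegative multiple of a single power of $z$.

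Label the components so that those of the first kind are $n=1,\dots,q$. Those of the second kind affect at most $M-q$ powers of $z$. Comparing the other coefficients gives

$$\sum_{m=1}^M\pi_ma_m^k(b_m/a_m)^j-\sum_{n=1}^q\tilde\pi_n\tilde a_n^k(\tilde b_n/\tilde a_n)^j=0$$

for at least $k+1-(M-q)\ge M+q$ values of $j$. By Rolle's theorem, a nontrivial linear combination of at most $M+q$ distinct real exponential functions has fewer than $M+q$ real zeros. All coefficients must therefore vanish once equal ratios are collected. It follows that $q=M$. After relabeling, the measures $u_m=\pi_m^{1/k}F_m$ and $v_m=\tilde\pi_m^{1/k}\tilde F_m$ have the same atomic part $\ell_m=\pi_m^{1/k}(a_m+b_mz)$.

Next, $v_m(\{0\})^{k-1}v_m\le v_m^k\le G$ as measures. Since $G$ has no singular continuous part, neither does $v_m$. Thus $u_m-\ell_m$ and $v_m-\ell_m$ belong to $L^1$. Factoring $u_m^k-v_m^k$ gives

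$$\sum_m(u_m-v_m)R_m=0,\qquad R_m=\sum_{i=0}^{k-1}u_m^iv_m^{k-1-i}\in k\ell_m^{k-1}+L^1[z].$$

Multiply this equation by a nonzero smooth $w$ supported in $[0,1/2]$. Lemma 3 gives $w(u_m-v_m)=0$, and hence $u_m=v_m$. □

### 6.6 Proof of Propositions 5 and 6

In this subsection, products are ordinary products.

For Proposition 5, suppose two different mixtures of at most $M$ components produce $G$. If a component of either has weight $\rho$ and moment generating function $\varphi$, then $\rho\varphi(t)^k\le E[e^{tZ}]<\infty$ for all real $t$. Hence $\varphi$ extends to an entire function.

Subtracting the two representations and collecting equal components gives $\sum_{i=1}^nc_i\varphi_i^k=0$, where $2\le n\le2M$, the $c_i$'s are nonzero, and the $\varphi_i$'s are distinct. Since $\varphi_i(0)=1$, no ratio $\varphi_i/\varphi_n$ with $i<n$ is constant. Dividing by $-c_n\varphi_n^k$ and absorbing complex $k$th roots of the constants gives the equation in (3) with $p=n-1$. Therefore $k\le(2M-1)^2-1=4M(M-1)$, a contradiction.

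For Proposition 6(a), we adapt the device of averaging a binomial expansion over roots of unity, known from Waring's problem for polynomials (see Newman and Slater, 1979). We use the roots $\pm1$, and combine two expansions so that the signs balance. Put $r=2M-3$. Then

$$(1+2x)^k-(1-2x)^k-2^r\{(1+x)^k-(1-x)^k\}=2\sum_{j\text{ odd}}\binom kj(2^j-2^r)x^j .$$

On the right, the term $j=r$ vanishes, $M-2$ terms have negative coefficients, and $M-2$ have positive coefficients. Moving each negative term to the other side leaves $M$ terms with positive coefficients on each side.

Substitute $x=\{z/(1+2z)\}^k$ and multiply by $(1+2z)^{k^2}$. Each term becomes a positive multiple of the $k$th power of one of the polynomials

$$(1+2z)^k+cz^k\quad(c=\pm1,\pm2),\qquad z^j(1+2z)^{k-j}\quad(j\text{ odd},\ j\ne r).$$

These polynomials have nonnegative coefficients, and no two are proportional. Normalizing at $z=1$ gives two different mixtures whose sums have the same probability generating function. Convolving every component with one smooth, compactly supported density and rescaling to $[0,1]$ gives the smooth example.

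Part (b) rests on the known infinite divisibility of geometric mixtures (Steutel and van Harn, 2004), which we verify in the case needed. Let $\gamma_a(z)=(1-a)/(1-az)$, take $0<a<b<1$, and put $R=(\gamma_a+\gamma_b)/2$. For some $c\in(a,b)$,

$$\frac{R(z)}{R(0)}=\frac{1-cz}{(1-az)(1-bz)}=\exp\Big\{\sum_{n\ge1}\frac{a^n+b^n-c^n}{n}z^n\Big\}.$$

The coefficients in the exponent are positive. Hence $R^{1/k}$ is a probability generating function, as are $\gamma_a^{1/k}$ and $\gamma_b^{1/k}$. The equal mixture of the last two distributions produces the same $G$ as the first distribution alone. The moment condition holds because $R$ is analytic for $|z|<1/b$. □

### 6.7 Proof of Corollary 2

The jump $\Delta_j$ is the mass of $D^kg$ at $j$. By (2), $\mu_j=\sum_m\pi_mf_m(0)^{k-j}f_m(1)^j$. Let $L_d$ be the $M\times(d+1)$ matrix with entries $f_m(0)^{d-i}f_m(1)^i$, $i=0,\dots,d$. Then

$$P=L_{\lfloor k/2\rfloor}^\top\operatorname{diag}(\pi_1,\dots,\pi_M)L_{\lceil k/2\rceil},$$

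so $\operatorname{rank}(P)\le M$. Under Assumption 1, Lemma 1 shows that $L_d$ has rank $M$ for $d\ge M-1$. Hence $\operatorname{rank}(P)=M$ when $k\ge2M-2$. □

### 6.8 Proof of Proposition 7

By the definition of $\hat\theta$ and the Dvoretzky–Kiefer–Wolfowitz inequality,

$$\|G_{\hat\theta}-G_\theta\|_\infty\le2\|\hat G_N-G_\theta\|_\infty=O_p(N^{-1/2}). \tag{10}$$

The function $\tilde\theta\mapsto\|G_{\tilde\theta}-G_\theta\|_\infty$ is continuous on the compact set $\Theta_0$. By Proposition 2(a), it vanishes only at relabelings of $\theta$. This proves consistency.

Lemma 3 applies to $k(Du_m)^{k-1}$, which is the value of $Q_m$ in (5) at $v=u$. By continuity, its inequality holds with constant $2C$ for the $Q_m$'s built from $\theta$ and any $\tilde\theta$ in a neighborhood of $\theta$. Take a smooth probability density $w$ supported in $[0,1/2]$, and multiply (5) by $w$. The function $G_\theta-G_{\tilde\theta}$ is supported in $[0,k]$ and has derivative $g-\tilde g$. Therefore

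$$\sum_m\|w(u_m-v_m)\|_2\le2C\|(D^kw)(G_\theta-G_{\tilde\theta})\|_2\le2C\sqrt k\,\|D^kw\|_1\,\|G_\theta-G_{\tilde\theta}\|_\infty .$$

The moments of $w(u_m-v_m)$ of orders $0,\dots,n$ are obtained from those of $u_m-v_m$ by a fixed triangular matrix with unit diagonal. Each moment of $u_m-v_m$ is thus bounded by a constant times $\|G_\theta-G_{\tilde\theta}\|_\infty$. Finally, $\tilde\pi_m=(\int v_m)^k$, and the moments of $\tilde f_m$ are those of $v_m$ divided by $\int v_m$. These are smooth functions of the moments of $v_m$ near $v_m=u_m$, so the stated rates follow from (10). □
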